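\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\title{A diagonal cutting-plane method with near-optimal evaluation complexity for convex constrained monotone problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Diagonal methods for nonsmooth monotone equations try to exploit the separable part of the residual function without being told what that part is. We show that a separable part costs only logarithmic factors in the number of evaluations. Let $F$ be a bounded monotone map on a cube in $\R^n$, not necessarily continuous. Suppose that $F$ is the sum of a bounded separable monotone map, a map with values in a subspace of dimension $r$, and a remainder of norm at most $\delta$. Only the sum can be evaluated, and the subspace is unknown. We give a randomized method that reaches gap $\eps$ on any closed convex subset of the cube of diameter $R$ with $\widetilde O(1+r+(\delta R/\eps)^2)$ expected evaluations in the cube. The dimension and the magnitudes of the first two parts enter only through logarithms. A matching lower bound shows that the worst-case complexity is $\min\{n,(R/\eps)^2,r+(\delta R/\eps)^2\}$ for normalized data, up to logarithmic factors and an additive constant. If $F$ is Lipschitz, $\delta=0$, and a feasible root lies in the central half of the cube, then $\widetilde O(r+1)$ expected evaluations give a feasible point with $\|F(x)\|\le\eps$. The bounds count evaluations of $F$ and not arithmetic operations.
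\end{abstract}

\section{Introduction}
We consider the convex constrained system
\begin{equation}\label{eq:problem}
F(x)=0,\qquad x\in\Omega,
\end{equation}
where $\Omega$ is a nonempty closed convex subset of $X=[-1,1]^n$ and $F:X\to\R^n$ is monotone, that is, $\ip{F(x)-F(u)}{x-u}\ge0$ for $x,u\in X$. We scale $F$ so that $\|F(x)\|\le1$ on $X$, and write $R$ for the diameter of $\Omega$. Since $F$ may be discontinuous, we measure the accuracy of $x\in\Omega$ by the gap of the associated variational inequality,
\[
\gap(x)=\sup_{u\in\Omega}\ip{F(u)}{x-u}.
\]
We return to the residual $\|F(x)\|$ when $F$ is Lipschitz.

The hyperplane projection method of Solodov and Svaiter \cite{ss} was extended to convex constraints by Wang et al.\ \cite{wwx}. Yu et al.\ \cite{ynm}, Liu and Li \cite{ll} and Mohammad \cite{moh} scale its search direction by a diagonal matrix of componentwise secant quotients. In \cite{moh} this matrix is combined with a conjugate gradient term, and quotients of the wrong sign are replaced by a safeguard. The linear case suggests what such a combination should achieve: a diagonal matrix removes the separable part, and conjugate gradients remove a coupling of rank $r$ in about $r$ steps. For nonlinear maps, \cite{moh} proves global convergence, without a bound that reflects this structure.

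For general bounded monotone maps, the known bounds are $O((R/\eps)^2)$ evaluations for projection-type methods and $O(n\log(n/\eps))$ for cutting planes \cite{ny,nor}. Better bounds are available when a decomposition is supplied, through a proximal map or through separate oracles; see Nesterov \cite{nes}, Lan \cite{lan}, Cox et al.\ \cite{cjn} and the survey \cite{gas}. Without a decomposition, Kunstner et al.\ \cite{kun} compete with the best diagonal preconditioner for smooth strongly convex minimization, up to a factor of order $\sqrt n$. Anikin et al.\ \cite{ani} study box splitting from signs, and Hollender et al.\ \cite{hls} study root finding under coordinatewise order conditions in fixed dimension. We know of no earlier black-box bound that improves on the two general ones for a nonsmooth separable map plus an unknown nonsmooth coupling of low rank.

Motivated by this, we measure how far $F$ is from being ``diagonal plus rank $r$''. Call $\Phi:X\to\R^n$ \emph{diagonal} if $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_n(x_n))$ with every $\Phi_i$ nondecreasing and $\|\Phi(x)\|\le1$ on $X$. Put
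\[
\delta_r(F)=\inf_{\Phi\ \mathrm{diagonal}}\ \inf_{\dim V\le r}\ \sup_{x\in X}\ \dist\bigl(F(x)-\Phi(x),V\bigr),
\]
where $V$ ranges over linear subspaces. We prove that one randomized method, which sees only values of $F$ on $X$, reaches gap $\eps$ with
\begin{equation}\label{eq:main}
\widetilde O\Bigl(\min_{0\le r\le n}\Bigl\{1+r+\bigl(\delta_r(F)R/\eps\bigr)^2\Bigr\}\Bigr)
\end{equation}
expected evaluations. Here $\widetilde O$ hides a fixed power of $\log(4n/\eps)$. We also prove that both $r$ and $(\delta_rR/\eps)^2$ are necessary in the worst case.

The choices $r=0$ and $r=n$ recover the two general bounds up to logarithms, and other choices can be exponentially better. For example, an $\ell_1$ recovery problem with an $r\times n$ measurement matrix $M$ has $F(x)=M^T\sign(Mx-b)+\lambda\sign(x)$ up to scaling. Here $\delta_r(F)=0$, so $\widetilde O(r)$ evaluations suffice without knowledge of $M$ or of the penalty. If instead $\delta_r(F)\le r^{-\alpha}$ for all $r\ge1$, then \eqref{eq:main} is $\widetilde O(1+(R/\eps)^{2/(2\alpha+1)})$.

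Section 2 describes the method and Section 3 analyzes it. Section 4 gives the test problems that prove the lower bound, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\eps\in(0,1)$ and $\ell=\ln(4n/\eps)$. Constants in $O(\cdot)$ are absolute. For $S\subset[n]=\{1,\dots,n\}$, $\R^S$ is the span of the unit vectors $e_i$ with $i\in S$, $P_S$ is the orthogonal projector onto it, and $x_S=P_Sx$. Likewise $P_W$ projects onto a subspace $W$.

\section{A diagonal cutting-plane method}
The method keeps a subspace $W$ that collects the coupling found so far. In each iteration it treats $F$ as diagonal modulo $W$, solves the resulting model, and evaluates $F$ near the solution. If the model predicted the value well, we obtain a cutting plane. Otherwise the prediction error is added to $W$.

Fix a tolerance $\delta\in[\eps/(2\sqrt n),1]$. Let $h$ be the largest power of two not exceeding $\eps/(8\sqrt n)$, and let $\Gamma=h\mathbb Z\cap[-1,1]$. Functions on $\Gamma$ are extended linearly between adjacent grid points.

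\subsection*{The diagonal model}
We first suppose that the separable part can be queried directly. Refining piecewise linear models is a classical device in separable optimization \cite{hs}. The version below allows an arbitrary known strongly monotone coupling.

\begin{lemma}\label{lm:model}
There are an integer $m=O(\ell^3)$, depending only on $n$ and $\eps$, and a deterministic procedure with the following property. Let $A:X\to\R^n$ be known, continuous and strongly monotone with modulus $\mu_0=\eps/(4n)$. Let $\psi_1,\dots,\psi_n:\Gamma\to[-6,6]$ be unknown and nondecreasing. The procedure asks for $\psi(s)=(\psi_i(s_i))_i$ at no more than $m$ points $s\in\Gamma^n$ and returns $z\in\Omega$ with
\begin{equation}\label{eq:vi}
\ip{\psi(z)+A(z)}{z-u}\le0\qquad\forall u\in\Omega.
\end{equation}
Each $z_i$ lies between two adjacent grid points at which $\psi_i$ has been queried.
\end{lemma}

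\begin{proof}
Let $z^*$ be the unique solution of \eqref{eq:vi}, $g^*=\psi(z^*)$ and $\tau=\mu_0h^2/(4n)$. For each $i$ we keep a partition of $[-1,1]$ into dyadic cells, initially one cell, with $\psi_i$ known at the endpoints. Let $\tilde\psi_i$ be the piecewise linear interpolant. Let $z$ solve \eqref{eq:vi} with $\tilde\psi$ in place of $\psi$, and put $g=\tilde\psi(z)$. Adding the inequalities for $z$ and $z^*$ gives
\begin{equation}\label{eq:sum}
\sum_i(g_i-g_i^*)(z_i-z_i^*)\le-\mu_0\|z-z^*\|^2 .
\end{equation}
Hence $D=\sum_i|g_i-g_i^*||z_i-z_i^*|$ satisfies $\mu_0\|z-z^*\|^2\le D\le24n$.

Call a cell $[a,b]$ of coordinate $i$ \emph{fine} if $b-a=h$, or if both
\[
b-a\le\tfrac12\dist(z_i,[a,b]),\qquad
\psi_i(b)-\psi_i(a)\le\tfrac12\bigl(\dist(g_i,[\psi_i(a),\psi_i(b)])+\tau\bigr).
\]
A phase bisects cells until all are fine, and then computes the new pair $(z',g')$.

Among dyadic cells of a given length, at most six violate the first inequality. Their value intervals $[\psi_i(a),\psi_i(b)]$ have disjoint interiors. If such an interval lies on one side of $g_i$ and violates the second inequality, then $|t-g_i|+\tau$ changes by a factor above $3/2$ as $t$ crosses it. So $O(\log(1/\tau))$ cells of that length violate the second inequality. There are $O(\log(1/h))$ lengths, and one query serves all coordinates, with idle coordinates repeating an old argument. Thus a phase takes $O(\ell^2)$ queries.

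The product $(g_i'-g_i^*)(z_i'-z_i^*)$ is nonnegative if a cell endpoint lies weakly between $z_i'$ and $z_i^*$, since the two nondecreasing functions agree there. It is also nonnegative if both points lie in one cell of length $h$. Otherwise both lie in one longer fine cell, and the product is at least $-\frac14|z_i-z_i^*|(|g_i-g_i^*|+\tau)$. By \eqref{eq:sum} for the new pair, the new value $D'$ is at most twice the sum of the negative parts. Therefore $D'\le D/2+n\tau$.

After $\lceil\log_2(48n/(\mu_0h^2))\rceil=O(\ell)$ phases we have $D\le\mu_0h^2$, so $\|z-z^*\|\le h$. Run one more phase. Every fine cell longer than $h$ is at distance at least $4h$ from $z_i$, so the cells containing $z_i^*$ have length $h$. The new interpolant agrees with $\psi$ at $z^*$, and uniqueness gives $z'=z^*$.
\end{proof}

Since $F$ may jump, we replace $F(z)$ by an average over a few grid points. Let $[a_i,a_i+h]$ be the grid cell containing $z_i$ given by Lemma \ref{lm:model}. Put $p=\lceil\log_2(1+12\sqrt n/\delta)\rceil=O(\ell)$, and let $\nu_i$ be an integer nearest to $(2^p-1)(z_i-a_i)/h$. For $0\le j<p$ put
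\[
z^{(j)}_i=a_i+h\cdot(\text{binary digit $j$ of }\nu_i),\qquad \omega_j=\frac{2^j}{2^p-1}.
\]
The weights sum to one, and
\begin{equation}\label{eq:avg}
\|z^{(j)}-z\|\le\eps/8,\qquad
\Bigl\|\sum_j\omega_j\psi(z^{(j)})-\psi(z)\Bigr\|\le\delta .
\end{equation}
We write $\bar F=\sum_j\omega_jF(z^{(j)})$.

\subsection*{The subspace}
Put
\[
\gamma=\frac{10^6n}{\delta^2},\qquad \beta=\ln(1+\gamma),\qquad
\theta=\frac1{32\beta\ln(8n)} ,
\]
so that $\beta=O(\ell)$ and $1/\theta=O(\ell^2)$. For a subspace $W$ let $B(W)=\{i:e_i\in W\}$. Call $W$ \emph{regular} if $\|P_We_i\|^2\le\theta$ for all $i\notin B(W)$. Coherence conditions of this kind are familiar from diagonal plus low rank matrix decomposition \cite{scpw} and from row sampling \cite{clm}. Here the algorithm enforces the condition, and nothing similar is assumed about $F$.

For $0\ne a\perp W$, the operation $\mathrm{Enlarge}(W,a)$ first adjoins to $W$ an integer vector nearest to $100\sqrt n\,a/\|a\|$. Then, while some $i$ has $\theta<\|P_We_i\|^2<1$, it adjoins $e_i$. The result is regular and strictly larger than $W$.

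\begin{lemma}\label{lm:dim}
After $j$ enlargements of $\{0\}$, we have $\dim W=O(j\ell^3)$.
\end{lemma}

\begin{proof}
The adjoined vectors are linearly independent and integral, so their Gram determinant is at least one. Each new vector multiplies the determinant by its squared distance from the previous span. This factor is at most $101^2n$ for each of the $j$ rounded vectors, and at most $1-\theta$ for each $e_i$. Hence at most $j\ln(101^2n)/\theta$ unit vectors are adjoined.
\end{proof}

A \emph{random partition} of an index set puts each index in $H_1$ or $H_2$ by an independent fair coin.

\begin{lemma}\label{lm:half}
Let $0\preceq E\preceq I$ and $E_{ii}\le4\beta\theta$ for all $i\in T$. With probability at least $3/4$, a random partition of $T$ satisfies $\|P_HEP_H\|\le3/4$ for both halves $H$.
\end{lemma}

\begin{proof}
Put $b_i=E^{1/2}e_i$. Then $\|P_HEP_H\|=\|\sum_{i\in H}b_ib_i^T\|$. The two sums are $\frac12\sum_{T}b_ib_i^T\pm\frac12Z$, where $Z=\sum_T\xi_ib_ib_i^T$ with independent random signs $\xi_i$. We have $\sum_Tb_ib_i^T\preceq I$ and $\sum_T(b_ib_i^T)^2\preceq4\beta\theta I$. For symmetric $n\times n$ matrices $A_i$, \cite[Theorem 4.1]{tropp} states that
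\[
\mathbb P\Bigl(\Bigl\|\sum\xi_iA_i\Bigr\|\ge t\Bigr)\le2n\exp\Bigl(-\frac{t^2}{2\|\sum A_i^2\|}\Bigr).
\]
Thus $\mathbb P(\|Z\|\ge1/2)\le2n\exp(-1/(32\beta\theta))=1/4$.
\end{proof}

For regular $W$, a partition of $[n]\setminus B(W)$ is \emph{balanced} if $\|P_HP_WP_H\|\le3/4$ for both halves. This has probability at least $3/4$ and can be checked without evaluating $F$. With $H^c=[n]\setminus H$, it implies
\begin{equation}\label{eq:bal}
\|w\|\le2\|w_{H^c}\|\qquad\forall w\in W.
\end{equation}

\subsection*{Secant estimates and their safeguard}
We answer a query $s\in\Gamma^n$ of Lemma \ref{lm:model} with two evaluations of $F$. For each half $H$ of a balanced partition, compute
\begin{equation}\label{eq:est}
y=F(s_H)-F(0),\quad
\hat w=\arg\min_{w\in W}\|(y-w)_{H^c}\|,\quad
d=(y-\hat w)_{H^c},\quad
\Psi(s)_H=(y-\hat w)_H .
\end{equation}
Set $\Psi_i(s)=0$ for $i\in B(W)$. The coordinates outside $H$ have not moved, so they show only the coupling. We fit the coupling there and subtract it on $H$. The least squares residual $d$ is orthogonal to $W$, and so it vanishes on $B(W)$. By \eqref{eq:bal}, $\hat w$ is unique and $\|\hat w\|\le2\|y\|\le4$. Hence $\|y-\hat w\|\le6$.

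The estimates $\Psi_i(s)$ may produce negative secant quotients. As a safeguard, we record as $\psi_i(s_i)$ the point nearest to $\Psi_i(s)$ in the interval
\begin{equation}\label{eq:safe}
\Bigl[\ \max_{t\le s_i}\psi_i(t),\ \min_{t\ge s_i}\psi_i(t)\ \Bigr].
\end{equation}
Here $t$ ranges over the arguments already recorded in the current run of the procedure, and an empty maximum or minimum is read as $-6$ or $6$, respectively. The recorded values always extend to nondecreasing functions $\Gamma\to[-6,6]$. The run is identical to a run on any such extension, so Lemma \ref{lm:model} applies whatever $F$ is.

We can now state the algorithm. Choose $x_0\in\Omega$ and put
\[
\Delta=400\sqrt m\,\delta,\qquad \mu=\frac{4\Delta^2}{\eps}\ge\mu_0,\qquad
\Lambda=\frac{256n}{\eps},\qquad \sigma^2=\frac{\eps}{8\mu}.
\]
Let $\mathcal G$ be the Gaussian measure with mean $x_0$ and covariance $\sigma^2I$. The outer iteration is the method of centers of gravity (see \cite{ny}) with $\mathcal G$ in place of volume. The stopping test is an accuracy certificate in the spirit of \cite{nor}.

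\medskip
\noindent\textbf{Algorithm 1 (Diagonal Cutting-Plane Method, DCPM).}
\begin{description}
\item[Step 0.] Evaluate $F(0)$. Set $W=\{0\}$, $\mathcal L_0=\R^n$ and $k=0$.
\item[Step 1.] Draw random partitions of $[n]\setminus B(W)$ until one is balanced.
\item[Step 2.] Let $x_k$ be the centroid of $\mathcal G$ restricted to $\mathcal L_k$. Run the procedure of Lemma \ref{lm:model} with
\[
A(x)=F(0)+(\Lambda P_W+\mu I)(x-x_k),
\]
answering its queries by \eqref{eq:est} and \eqref{eq:safe}. If a residual with $\|d\|>100\delta$ occurs, replace $W$ by $\mathrm{Enlarge}(W,d)$ and go to Step 1.
\item[Step 3.] For the output $z$, compute $\bar F$ and $e=(I-P_W)(\bar F-F(0)-\psi(z))$. If $\|e\|>\Delta$, replace $W$ by $\mathrm{Enlarge}(W,e)$ and go to Step 1.
\item[Step 4.] Set $z_k=z$, $\bar F_k=\bar F$, $a_k=\bar F-\psi(z)-A(z)$ and
\[
\mathcal L_{k+1}=\{x\in\mathcal L_k:\ip{a_k}{x-x_k}\le0\}.
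\]
\item[Step 5.] If there are weights $\lambda_0,\dots,\lambda_k\ge0$ with sum one such that
\begin{equation}\label{eq:cert}
\sum_j\lambda_j\ip{\bar F_j}{z_j-u}\le3\eps/4\qquad\forall u\in\Omega,
\end{equation}
return $\hat x=\sum_j\lambda_jz_j$. Otherwise increase $k$ by one and go to Step 2.
\end{description}

\begin{remark}
We count only evaluations of $F$. Centroids, model solutions and the test \eqref{eq:cert} involve known data and are taken to be exact. Evaluation points lie in $X$ but, like the trial points of \cite{moh}, need not lie in $\Omega$.
\end{remark}

\begin{remark}
For a cube of half-side $c_1$ and maps $F,\Phi$ bounded by $c_2$, rescaling replaces $\eps$ by $\eps/(c_1c_2)$ and leaves $\delta R/\eps$ unchanged. So $c_1$ and $c_2$ affect our upper bounds only through $\ell$.
\end{remark}

\section{Convergence Analysis}
We use the following assumptions.

\begin{assumption}\label{as:mon}
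$F$ is monotone on $X$, and $\|F(x)\|\le1$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:str}
There are a diagonal map $\Phi$ and a subspace $V$ of dimension at most $r$ such that $\dist(F(x)-\Phi(x),V)\le\delta$ for all $x\in X$.
\end{assumption}

The algorithm does not know $\Phi$, $V$ or $r$, and $F-\Phi$ need not be monotone. Our restriction on $\delta$ loses nothing. The value $\delta=1$ is always admissible, and raising $\delta$ to $\eps/(2\sqrt n)$ leaves $(\delta R/\eps)^2\le1$.

We first bound the number of cuts.

\begin{lemma}\label{lm:cuts}
Let Assumption \ref{as:mon} hold. If the test in Step 5 fails after $k$ cuts, then $\mathcal G(\mathcal L_k)>0$, so the next centroid is well defined, and
\[
k=O\bigl(\ell\dim W+(\Delta R/\eps)^2\bigr).
\]
\end{lemma}

\begin{proof}
Consider cut $j$, with the values of $W$, $z$ and $e$ at that time. Put $w=P_W(\bar F-F(0)-\psi(z))$, so $\|w\|\le8\sqrt n$. Then $a_j=b_j+c_j$, where
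\[
b_j=w-\Lambda P_W(z-x_j)\in W,\qquad c_j=e-\mu(z-x_j).
\]
We have
\[
\ip{b_j}{z-x_j}=\frac{\ip{b_j}{w-b_j}}{\Lambda}\le\frac{\|w\|^2-\|b_j\|^2}{2\Lambda},\qquad
\ip{c_j}{z-x_j}\le\frac{\|e\|^2-\|c_j\|^2}{2\mu}.
\]
Both $\|w\|^2/(2\Lambda)$ and $\|e\|^2/(2\mu)$ are at most $\eps/8$. By \eqref{eq:vi}, for every $u\in\Omega$,
\begin{equation}\label{eq:cut}
\ip{\bar F_j}{z_j-u}\le\ip{a_j}{z_j-u}
\le\ip{a_j}{x_j-u}+\frac\eps4-\frac{\|b_j\|^2}{2\Lambda}-\frac{\|c_j\|^2}{2\mu}.
\end{equation}

Since the test fails, the minimax theorem gives $u\in\Omega$ with $\ip{\bar F_j}{z_j-u}>3\eps/4$ for all $j<k$. Put $\rho=\sqrt{\eps/(2\Lambda)}$. By \eqref{eq:cut} and the inequality of arithmetic and geometric means,
\[
\ip{a_j}{x_j-u}>\frac\eps2+\frac{\|b_j\|^2}{2\Lambda}+\frac{\|c_j\|^2}{2\mu}
\ge\rho\|b_j\|+2\sigma\|c_j\|.
\]
In particular $a_j\ne0$. The current $W$ contains every $b_j$; let $(w_i)$ be an orthonormal basis of it. Then $u+K\subset\mathcal L_k$, where
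\[
K=\bigl\{\xi:\ |\ip{w_i}{\xi}|\le\rho/\sqrt n\ \ \forall i,\quad
|\ip{c_j}{\xi}|\le2\sigma\|c_j\|\ \ \forall j<k\bigr\}.
\]

\v Sid\'ak's inequality \cite{sidak} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab of the second kind has measure at least $0.95$. Each slab of the first kind has measure at least $\exp(-O(\ell))$, because $\sigma\le\eps/\delta\le2\sqrt n$. As $K=-K$, pairing $\xi$ with $-\xi$ in the density gives $\mathcal G(u+K)\ge\exp(-R^2/(2\sigma^2))\,\mathcal G(x_0+K)$.

On the other hand, every halfspace containing the centroid of a log-concave density has probability at least $\exp(-1)$ \cite[Lemma 5.12]{lv}. So each cut retains at most a fraction $0.64$ of the measure. Together,
\[
0.95^k\exp\Bigl(-O(\ell\dim W)-\frac{R^2}{2\sigma^2}\Bigr)\le\mathcal G(\mathcal L_k)\le0.64^k .
\]
Since $R^2/(2\sigma^2)=16(\Delta R/\eps)^2$, the lemma follows.
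\end{proof}

The main task is to bound the number of enlargements. The difficulty is that $V$ may contain vectors concentrated on a few unknown coordinates, where the coupling cannot be distinguished from $\Phi$. We use a potential that may set such coordinates aside at a fixed price each.

For a subspace $W$ with $P=I-P_W$ and a matrix $C\succeq0$, put
\[
\mathcal D(W,C)=\ln\det(I+\gamma PCP),\qquad N(W,C)=P(I+\gamma PCP)^{-1}P .
\]
Note that $0\preceq N(W,C)\preceq I$ and that $\mathcal D$ is nondecreasing in $C$.

\begin{lemma}\label{lm:det}
Write $N=N(W,C)$, and let $T\subset[n]$.
\begin{enumerate}
\item[(i)] For a unit vector $a\perp W$, $\mathcal D(W+\R a,C)=\mathcal D(W,C)+\ln(a^TNa)$. In particular, $\mathcal D$ is nonincreasing in $W$.
\item[(ii)] $\mathcal D(W,C+e_ie_i^T)=\mathcal D(W,C)+\ln(1+\gamma N_{ii})$.
\item[(iii)] $\mathcal D(W,C+P_T)\ge\mathcal D(W,P_T)+\mathcal D(W+\R^T,C)$.
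\item[(iv)] If $W$ is regular and $T\cap B(W)=\emptyset$, then $\mathcal D(W,P_T)\ge\beta(1-\theta)|T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The compression of a positive definite matrix $Y$ to $a^\perp$ has determinant $(a^TY^{-1}a)\det Y$. Taking $Y=I+\gamma PCP$ gives (i). Part (ii) is the determinant formula for a rank one update.

For (iii), let $Y=I+\gamma PP_TP$ and let $P'$ project onto $(W+\R^T)^\perp$. The matrix $Y$ is the identity on that subspace, so $PY^{-1}P\succeq P'$. Hence
\[
\det(Y+\gamma PCP)=\det Y\,\det(I+\gamma C^{1/2}PY^{-1}PC^{1/2})
\ge\det Y\,\det(I+\gamma P'CP').
\]

For (iv), the eigenvalues of $PP_TP$ lie in $[0,1]$ and have sum at least $(1-\theta)|T|$. By concavity, $\ln(1+\gamma t)\ge\beta t$ on $[0,1]$.
\end{proof}

For regular $W$ define
\begin{equation}\label{eq:pot}
\Pi(W)=\min_{S\subset[n]\setminus B(W)}\bigl\{\mathcal D(W,P_V+P_S)-\beta(1-2\theta)|S|\bigr\}.
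\end{equation}
Lemma \ref{lm:det}(iv) gives $\Pi(W)\ge0$, and $S=\emptyset$ gives $\Pi(\{0\})\le r\beta$. For each $W$ fix a minimizer $S$, and put
\[
J=[n]\setminus(S\cup B(W)),\qquad N=N(W,P_V+P_S),\qquad \|x\|_N=(x^TNx)^{1/2}.
\]
These objects depend only on $W$ and $V$. The seminorm satisfies
\begin{equation}\label{eq:semi}
\|x\|_N\le\|x\|,\qquad \|w\|_N=0\ \ (w\in W),\qquad
\|v\|_N\le\|v\|/\sqrt\gamma\ \ (v\in V\cup\R^S).
\end{equation}
The last bound follows from $P_V+P_S\succeq vv^T/\|v\|^2$ for $v\neq0$.

\begin{lemma}\label{lm:pot}
Let $W$ be regular, $0\ne a\perp W$, and $W'=\mathrm{Enlarge}(W,a)$. Then $\Pi(W')\le\Pi(W)$. If $\|a\|_N\le0.95\|a\|$, then $\Pi(W')\le\Pi(W)-\beta\theta$.
\end{lemma}

\begin{proof}
Let $T=S\cap B(W')$. The set $S\setminus T$ is admissible in \eqref{eq:pot} for $W'$, and $W'\supset W+\R^T$. By parts (i), (iii) and (iv) of Lemma \ref{lm:det},
\[
\mathcal D(W',P_V+P_{S\setminus T})\le\mathcal D(W,P_V+P_S)-\beta(1-\theta)|T|.
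\]
Thus $\Pi(W')\le\Pi(W)-\beta\theta|T|$. This proves the first claim, and also the second unless $T=\emptyset$.

Suppose $T=\emptyset$ and $\|a\|_N\le0.95\|a\|$. By construction, $W'$ contains a vector within $1/200$ of $a/\|a\|$. Its normalized projection $a'$ onto $W^\perp$ lies in $W'$ and has $\|a'\|_N\le0.955/0.995<0.96$. By Lemma \ref{lm:det}(i), $\Pi(W')\le\Pi(W)+2\ln0.96$. This suffices because $\beta\theta<1/64$.
\end{proof}

Adding an index $i\in J$ to $S$ cannot lower the value in \eqref{eq:pot}. By Lemma \ref{lm:det}(ii), this means $1+\gamma N_{ii}\ge(1+\gamma)\exp(-2\beta\theta)$, and therefore
\[
(I-N)_{ii}\le4\beta\theta\qquad\forall i\in J.
\]
Call a balanced partition \emph{good} if, for both halves $H$,
\begin{equation}\label{eq:good}
\|x\|\le2\|x\|_N\qquad\forall x\in\R^{J\cap H}.
\end{equation}
Apply Lemma \ref{lm:half} to $P_W$ on $[n]\setminus B(W)$ and to $I-N$ on $J$. A random partition is then balanced and good with probability at least $1/2$. Hence, conditionally on the past, the partition accepted in Step 1 is good with probability at least $1/2$.

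\begin{lemma}\label{lm:prog}
Let Assumptions \ref{as:mon} and \ref{as:str} hold, and let the current partition be good. If the algorithm calls $\mathrm{Enlarge}(W,a)$, then $\|a\|_N\le0.95\|a\|$.
\end{lemma}

\begin{proof}
Put $\varphi=\Phi-\Phi(0)$. For every $x\in X$, orthogonal projection onto $V$ gives
\begin{equation}\label{eq:dec}
F(x)-F(0)=\varphi(x)+v+\zeta,\qquad v\in V,\quad\|v\|\le4,\quad\|\zeta\|\le2\delta .
\end{equation}
Consider a query $s$ and a half $H$ in \eqref{eq:est}. By separability, $\varphi(s_H)=\varphi(s)_H$. The vector
\[
q=y-\hat w-\varphi(s)_H=v+\zeta-\hat w
\]
has norm at most $8$ and vanishes on $B(W)$. Moreover, $q_{H^c}=d$ and $q_H=(\Psi(s)-\varphi(s))_H$. From $q_J=q-q_S$ and \eqref{eq:semi} we get $\|q_J\|_N\le2\delta+12/\sqrt\gamma$. Since $q_{J\cap H}=q_J-d_J$, \eqref{eq:good} yields
\begin{equation}\label{eq:q}
\|q_J\|_N\le3\delta,\qquad \|q_{J\cap H}\|\le6\delta+2\|d\| .
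\end{equation}

\textbf{Case (i): $a=d$ with $\|d\|>100\delta$.} Divide $d$ and $q$ by $\|d\|$. Then $\|d\|=1$, $\|q_J\|_N\le0.03$ and $\|q_J\|^2\le1+2.06^2<5.25$. By \eqref{eq:semi}, $\|d\|_N\le\|d_J\|_N+0.001$, so we may assume $\|d_J\|\ge0.9$. Since $\ip{d_J}{q_J}=\|d_J\|^2$,
\[
\ip{d_J}{(I-N)q_J}\ge\|d_J\|^2-0.03\|d_J\|\ge0.78 .
\]
The Cauchy--Schwarz inequality for $I-N$ gives $\ip{d_J}{(I-N)d_J}\ge0.78^2/5.25>0.11$. Hence $\|d\|_N\le\sqrt{0.89}+0.001<0.95$.

\textbf{Case (ii): $a=e$ with $\|e\|>\Delta$.} All residuals in this run have $\|d\|\le100\delta$. By \eqref{eq:q} for the two halves, every query satisfies $\|(\Psi(s)-\varphi(s))_J\|\le300\delta$. Let $\eta_i$ be the largest value of $|\Psi_i(s)-\varphi_i(s_i)|$ over the queries of the run. Then $\sum_{i\in J}\eta_i^2\le m(300\delta)^2$.

We claim that $|\psi_i(t)-\varphi_i(t)|\le\eta_i$ at every recorded $t$, and argue by induction. If the safeguard leaves $\Psi_i(s)$ unchanged, this is clear. If it raises $\Psi_i(s)$ to an earlier value $\psi_i(t)$ with $t\le s_i$, then
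\[
\varphi_i(s_i)-\eta_i\le\Psi_i(s)\le\psi_i(t)\le\varphi_i(t)+\eta_i\le\varphi_i(s_i)+\eta_i .
\]
The case of a lowered value is symmetric.

All coordinates of the points $z^{(j)}$ are recorded arguments. Hence $g=\sum_j\omega_j(\varphi-\psi)(z^{(j)})$ satisfies $\|g_J\|\le300\sqrt m\,\delta$, and also $\|g\|\le8\sqrt n$. By \eqref{eq:avg} and \eqref{eq:dec}, modulo $W$ the vector $e$ is the sum of $g$, an element of $V$ of norm at most $4$, and a vector of norm at most $3\delta$. Now \eqref{eq:semi} gives
\[
\|e\|_N\le300\sqrt m\,\delta+\frac{8\sqrt n+4}{\sqrt\gamma}+3\delta\le304\sqrt m\,\delta<0.95\|e\|. \qedhere
\]
\end{proof}

We now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:mon} hold. Then DCPM stops almost surely, and its output satisfies $\hat x\in\Omega$ and $\gap(\hat x)\le\eps$. If $F(x)\in\partial f(x)$ on $X$ for a convex function $f$, then also $f(\hat x)-\min_\Omega f\le\eps$. If Assumption \ref{as:str} holds as well, the expected number of evaluations of $F$ is
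\[
O\bigl((r+1)\,\ell^9+(\delta R/\eps)^2\,\ell^6\bigr).
\]
\end{theorem}

\begin{proof}
There are at most $n$ enlargements, and Lemma \ref{lm:cuts} bounds the number of cuts. So the algorithm stops. Fix $u\in\Omega$ and an iteration that reaches Step 4. By \eqref{eq:avg} and monotonicity,
\[
\ip{F(u)}{z-u}\le\sum_j\omega_j\ip{F(z^{(j)})}{z^{(j)}-u}+\frac\eps8\le\ip{\bar F}{z-u}+\frac\eps4 .
\]
Averaging with the weights in \eqref{eq:cert} gives $\gap(\hat x)\le\eps$. In the convex case $f$ is $1$-Lipschitz on $X$, so the same chain holds with $f(z)-f(u)$ on the left. Jensen's inequality then gives the second claim.

An \emph{epoch} runs from one execution of Step 1 to the next, or to termination. The subspace and the partition are fixed during an epoch. By Lemmas \ref{lm:pot} and \ref{lm:prog}, $\Pi$ never increases, and it falls by at least $\beta\theta$ whenever an epoch with a good partition ends in an enlargement. Since $0\le\Pi\le r\beta$, at most $r/\theta+1$ epochs have a good partition. Each epoch has one with conditional probability at least $1/2$. So the expected number of epochs is at most $2(r/\theta+1)=O((r+1)\ell^2)$.

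By Lemma \ref{lm:dim}, the final subspace has expected dimension $O((r+1)\ell^5)$. By Lemma \ref{lm:cuts} and $\Delta^2=O(\ell^3\delta^2)$, the expected number of cuts is $O((r+1)\ell^6+(\delta R/\eps)^2\ell^3)$. Every execution of Step 2 ends in a cut or an enlargement, and together with Step 3 it uses at most $2m+p=O(\ell^3)$ evaluations.
\end{proof}

The tolerance $\delta$ need not be known either.

\begin{corollary}\label{co:adapt}
Under Assumption \ref{as:mon} alone, a method given only $\Omega$ and $\eps$ finds a point of $\Omega$ with gap at most $\eps$ using
\[
O\Bigl(\ell^{10}\min_{0\le r\le n}\bigl\{1+r+(\delta_r(F)R/\eps)^2\bigr\}\Bigr)
\]
expected evaluations.
\end{corollary}

\begin{proof}
Run one copy of DCPM for each of the $O(\ell)$ powers of two $\delta\in[\eps/(2\sqrt n),1]$. Give the copies one evaluation each in turn, and return the first output. It is correct by the first part of Theorem \ref{th:main}. For every $r$, some copy satisfies Assumption \ref{as:str} with $\delta\le\max\{2\delta_r(F),\eps/\sqrt n\}$.
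\end{proof}

A small gap on $\Omega$ does not by itself give a small residual in \eqref{eq:problem}. We obtain one by applying the theorem to a lifted set.

\begin{corollary}\label{co:eq}
Let Assumption \ref{as:mon} hold, and let $F$ be $L$-Lipschitz on $X$ with a known $L\ge1$. Suppose that \eqref{eq:problem} has a solution $x^*\in[-\frac12,\frac12]^n$. Put $\eta=\eps/(20nL)$, and suppose that $\delta_r(F)<\eta^2/\sqrt n$. Then a point $x\in\Omega$ with $\|F(x)\|\le\eps$ can be found with $O((r+1)\ln^9(4nL/\eps))$ expected evaluations.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} in dimension $n+1$, with accuracy $\eta^2/2$ and $\delta=\eta^2/(2\sqrt n)$, to the map $(x,t)\mapsto\frac12(F(x),1)$ and the convex set
\[
\{(x,t)\in X\times[0,1]:\dist(x,\Omega)^2\le4nt\}.
\]
The cost is as stated, and the output $(\hat x,\hat t)$ satisfies
\[
\ip{F(u)}{\hat x-u}+\hat t-\frac{\dist(u,\Omega)^2}{4n}\le\eta^2\qquad\forall u\in X.
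\]
Taking $u=x^*$ gives $\hat t\le\eta^2$, so $\dist(\hat x,\Omega)\le2\sqrt n\,\eta$.

For $u'\in X$ take $u=\hat x+\eta(u'-\hat x)$. Then $\dist(u,\Omega)\le4\sqrt n\,\eta$, so $\ip{F(u)}{\hat x-u'}\le5\eta$. The Lipschitz condition gives $\ip{F(\hat x)}{\hat x-u'}\le9nL\eta$. Subtracting $\ip{F(\hat x)}{\hat x-x^*}\ge0$, we get $\ip{F(\hat x)}{x^*-u'}\le9nL\eta$. The ball of radius $1/2$ about $x^*$ lies in $X$, so $\|F(\hat x)\|\le18nL\eta$. The projection $x$ of $\hat x$ onto $\Omega$ therefore satisfies $\|F(x)\|\le20nL\eta=\eps$.
\end{proof}

\section{Worst-Case Test Problems}
In this section we show that neither term of Theorem \ref{th:main} can be removed. The test problems are the classical ones of Nemirovski and Yudin \cite{ny}. We include the argument because we need it for the gap and for randomized methods.

\begin{theorem}\label{th:low}
Let $0<R\le\sqrt n$ and $0\le\delta\le1$. Let $k$ be an integer with $1\le k\le n$ and $k<(R/2\eps)^2$, and suppose that $k\le r$ or $k<(\delta R/2\eps)^2$. Then there is a closed convex set $\Omega\subset X$ of diameter $R$ with the following property. Any randomized method that returns a point of $\Omega$ with gap at most $\eps$ with probability at least $3/4$, for every $F$ satisfying Assumptions \ref{as:mon} and \ref{as:str}, makes at least $k/4$ expected evaluations on one such $F$.
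\end{theorem}

\begin{proof}
Let the columns of $U\in\R^{n\times k}$ be the normalized indicators of $k$ disjoint sets of size $\lfloor n/k\rfloor$. Put $\rho=R/(2\sqrt k)$ and $\Omega=U[-\rho,\rho]^k\subset X$. Let $\kappa=1$ if $k\le r$, and $\kappa=\delta$ otherwise. In both cases $\kappa\rho>\eps$.

For $s\in\{-1,1\}^k$ define $F(x)=\kappa s_iUe_i$, where $i$ is the least index maximizing $s_i(U^Tx)_i$. This is a subgradient of a convex function, so it is monotone. Assumption \ref{as:str} holds with $\Phi=0$, taking for $V$ the range of $U$ if $k\le r$ and $\{0\}$ otherwise.

Let $x\in\Omega$ have $s_i(U^Tx)_i\ge0$ for some $i$. For $0<t<1$, the point $u=tx-(1-t)\rho Us\in\Omega$ has the same maximizing index as $x$, and $\ip{F(u)}{x-u}\ge(1-t)\kappa\rho$. Hence $\gap(x)>\eps$. So a successful output determines all $k$ signs.

Choose $s$ uniformly at random. To answer a query $x$, scan the indices in decreasing order of $|(U^Tx)_i|$, breaking ties by index. Reveal their signs until one has $s_i(U^Tx)_i\ge0$ or the list ends. The revealed signs determine $F(x)$, and the others remain independent and uniform. Each newly revealed sign stops the scan with probability at least $1/2$. Thus an evaluation reveals at most two new signs in conditional expectation.

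If a sign is unrevealed at the end, the conditional probability of success is at most $1/2$. So all signs are revealed with probability at least $1/2$. The expected number of revealed signs is then at least $k/2$, and the expected number of evaluations is at least $k/4$.
\end{proof}

Since $\delta_n(F)=0$ and $\delta_0(F)\le1$, Corollary \ref{co:adapt} and Theorem \ref{th:low} determine the worst-case randomized complexity over all maps satisfying Assumptions \ref{as:mon} and \ref{as:str} and all sets of diameter at most $R\le2\sqrt n$. Up to powers of $\ell$ and an additive constant, it is
\[
\min\bigl\{n,\ (R/\eps)^2,\ r+(\delta R/\eps)^2\bigr\}.
\]

\section{Conclusions and Future Research}
We have shown that an unknown separable monotone part, however nonsmooth, changes the worst-case evaluation complexity of a bounded monotone problem only by logarithmic factors. The cost is set by the rank of the coupling and the size of the remainder, and the method needs to know neither.

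DCPM establishes a complexity bound, and we have not tested it numerically. It is not matrix-free, it computes centroids, and the powers of the logarithm are large. A version with low arithmetic cost is a natural next step. We also leave open whether randomization is needed, and whether a Lipschitz remainder allows the term of order $\eps^{-2}$ to be replaced by one of order $\eps^{-1}$ while the dependence on $r$ stays additive.

\begin{thebibliography}{99}
\bibitem{ani} A. Anikin, A. Gornov, T. Zarodnyuk and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.
\bibitem{clm} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem{cjn} B. Cox, A. Juditsky and A. Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. \emph{J. Optim. Theory Appl.} 172 (2017).
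\bibitem{gas} A. V. Gasnikov et al. How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.
\bibitem{hs} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37 (1990).
\bibitem{hls} A. Hollender, C. Lawrence and E. Segal-Halevi. Computing approximate roots of monotone functions. arXiv:2310.07333, 2023.
\bibitem{kun} F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159 (2016).
\bibitem{ll} J. Liu and S. Li. Multivariate spectral DY-type projection method for convex constrained nonlinear monotone equations. \emph{J. Ind. Manag. Optim.} 13 (2017).
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007).
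\bibitem{moh} H. Mohammad. A diagonal PRP-type projection method for convex constrained nonlinear monotone equations. arXiv preprint, 2018.
\bibitem{nor} A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35 (2010).
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nes} Yu. Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.} 140 (2013).
\bibitem{scpw} J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33 (2012).
\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62 (1967).
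\bibitem{ss} M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1998.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{wwx} C. Wang, Y. Wang and C. Xu. A projection method for a system of nonlinear monotone equations with convex constraints. \emph{Math. Methods Oper. Res.} 66 (2007).
\bibitem{ynm} G. Yu, S. Niu and J. Ma. Multivariate spectral gradient projection method for nonlinear monotone equations with convex constraints. \emph{J. Ind. Manag. Optim.} 9 (2013).
\end{thebibliography}
\end{document}
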